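# Random Dot Product Graphs over Long Horizons: Symmetric Dynamics That Absorb Slow Gauge Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

When the nodes of a temporal network move in a latent space, each snapshot reveals their positions only up to a rotation. For Random Dot Product Graphs (RDPGs), Dalla Riva proved that a symmetric generator removes this ambiguity from noiseless data, and asked when the resulting alignment is stable. We show that stability over long horizons can fail robustly, even when the differential equation is known.

In every latent dimension $d\ge2$ we construct an open set of symmetric laws with the following property. For *every* path of rotations $S(t)$ of small speed $\epsilon$, there are two exact solutions with $\|X'(t)-X(t)S(t)\|=O(\epsilon)$ for all $t\ge0$. The order $\epsilon$ is optimal. The generators are noncommutative polynomials in the probability matrix and its Laplacian. They occur arbitrarily close to every polynomial dynamics with a simple, linearly stable equilibrium spectrum on at least $2d$ nodes, although polynomial dynamics have trivial holonomy.

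For these laws, with of order $M$ edges observed per unit time, the minimax error of trajectory recovery over a long horizon $T$ has order $\min\{1,\sqrt{T/M}\}$. The worst case is taken over initial conditions in a compact forward-invariant class of configurations with finitely many known blocks. No known smooth gauge-equivariant law has a worse rate on such a class. Our polynomials are obtained by approximation, and we do not bound their degree.

## 1 Introduction

Temporal networks are often modelled by letting each node move in a latent space. In an RDPG the positions are the rows of $X\in\mathbb R^{n\times d}$, and the edge probabilities are the entries of $P=XX^\top$. A snapshot cannot detect the gauge change $X\mapsto XQ$ with $Q\in O(d)$. Recovering a trajectory therefore requires matching gauges across time.

Dalla Riva (2026) studies positions that obey a differential equation and proves an *identifiability principle*: if $X(t)$ and $X(t)S(t)$ have full rank and both evolve under symmetric generators, then $S(t)$ is constant. That paper argues heuristically that sequential Procrustes alignment accumulates error like $\sqrt T$. It proposes dynamical structure as a remedy and leaves its stability open. We consider the setting most favourable to this remedy: **if the equation is symmetric and completely known, for how long can the gauge be tracked?**

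We obtain three results.

1. **Robust absorption** (Theorem 1). An open set of symmetric laws absorbs every slow gauge contamination, up to a residual proportional to its *speed*. The accumulated rotation may be arbitrarily large.
2. **Unavoidable accumulation** (Theorem 2). For these laws and all large $T$, every estimator has worst-case error at least of order $\min\{1,\sqrt{T/M}\}$. The spectral gap of $P$ stays of order $n$ throughout.
3. **A matching estimator** (Theorem 3). This rate is attained for every known smooth equivariant law on a compact forward-invariant class of block configurations.

Other work on dynamic networks avoids the problem by allowing a separate rotation at each time (MacDonald et al., 2022) or by estimating gauge-invariant summaries (Athreya et al., 2022). Abdelgalil and Georgiou (2024) show that freely chosen, time-dependent symmetric generators produce every rotation as a holonomy. Here one autonomous law must produce both trajectories, and their networks must remain nearly equal forever.

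The closest statistical work concerns noisy orbits of a known map. Lalley (1999) and Lalley and Nobel (2006) use homoclinic pairs to rule out consistent denoising under suitable noise, even for typical initial states. Paulin et al. (2016) give related limits for filtering and smoothing. Distinct orbits of an expansive map are macroscopically separated at some time, so homoclinic pairs become exponentially easy to distinguish as measurements are replicated. Our pairs can have arbitrarily small total squared observable separation while differing by a fixed hidden rotation. This gives a polynomial, and sharp, rate.

The construction uses the *blenders* of Bonatti and Díaz (1996). From Bochi et al. (2016) we take the formulation by an invariant family of discs, and the idea of choosing branches to keep sums along an orbit under control. Berger (2016) applies blenders to jets. We apply them to a rescaled pair of orbits, together with its time lag and relative gauge. The version we need is proved below.

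**Paper outline.** Section 2 defines the model. Section 3 quantifies the identifiability principle and gives a criterion for absorption. Section 4 constructs laws meeting the criterion. Sections 5 and 6 prove the statistical bounds, and Section 7 discusses their scope.

**Notation.** Norms of vectors and matrices are Euclidean and Frobenius norms. We write $\operatorname{skew}B=(B-B^\top)/2$, $G=X^\top X$, $D=\operatorname{diag}(P\mathbf 1)$ and $L=D-P$. A prime marks a second trajectory. Positive constants $c,C$ may change between lines.

**Standing assumptions.**

- **(S1)** The dimension $d\ge2$ and the number $k$ of node types are fixed.
- **(S2)** Vector fields are smooth.
- **(S3)** Given the trajectory, all edges in all snapshots are independent.

| Result | Content | Scope |
|---|---|---|
| Proposition 1 | Stability over unit time | Horizontal paths of bounded speed over a compact set |
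| Theorem 1 | Robust absorption | Near polynomial dynamics with a stable spectrum, $k\ge2d$ |
| Theorem 2 | Lower bound | Laws of Theorem 1, worst-case initial state, large $T$ |
| Theorem 3 | Matching upper bound | Known law and blocks, compact forward-invariant set |
| Proposition 5 | Nearly the same rate without the law | Smooth horizontal paths over a compact set, fixed $n$, dense graphs |

*Table 1: Main results and their scope.*

## 2 Dynamic Random Dot Product Graphs

### 2.1 Latent positions and laws of motion

Let $\mathcal E_n$ be the set of rank-$d$ matrices $X\in\mathbb R^{n\times d}$ with $0<P_{ij}<1$ for all $i,j$. Let $\mathcal B_n$ be the manifold of corresponding matrices $P$. We say that $X$ lies *over* $\mathcal K\subset\mathcal B_n$ if $XX^\top\in\mathcal K$.

A *law* is a vector field satisfying $f(XQ)=f(X)Q$ for $Q\in O(d)$. It induces an autonomous equation for $P$. A velocity is *horizontal* if $X^\top\dot X$ is symmetric, as it is when $\dot X=NX$ with $N=N^\top$.

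**Definition 1 (Symmetric Word Polynomials).** A *symmetric word polynomial* is a real polynomial $q$ in two noncommuting variables that is unchanged when every word is reversed. Its law is
$$\dot X=q(P/n,L/n)X.\tag{1}$$

These laws are horizontal and do not depend on node labels. They include both families contrasted by Dalla Riva: polynomial dynamics $\dot X=p(P/n)X$ and Laplacian dynamics $\dot X=-LX/n$.

To pass from $k$ nodes to $n\ge k$ nodes, fix $k$ blocks whose sizes differ by at most one. Let $Z\in\{0,1\}^{n\times k}$ be the membership matrix and put $\Pi=Z^\top Z/n$. If $X=ZY$ and $\bar P=YY^\top$, then
$$(P/n)Z=Z\bar P\Pi,\qquad (D/n)Z=Z\operatorname{diag}(\bar P\Pi\mathbf 1).$$
Thus (1) preserves block configurations and reduces to
$$\dot Y=q\bigl(\bar P\Pi,\ \operatorname{diag}(\bar P\Pi\mathbf 1)-\bar P\Pi\bigr)Y.\tag{2}$$
This is the $k$-node law (1) when $k$ divides $n$. In general it converges to that law as $n\to\infty$, in $C^2$ on compact sets.

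### 2.2 Observations and loss

Let $m,T\ge1$ be integers and $0<\rho\le1$. At each time $t=j/m$, $0\le j<mT$, we observe
$$A_{ab}(t)\sim\operatorname{Bernoulli}(\rho P_{ab}(t)),\qquad a\le b.$$
Put $M=\rho mn^2$, the order of the expected number of edges observed per unit time. The loss allows one global orthogonal transformation:
$$d_T(\hat X,X)^2=\min_{Q\in O(d)}\frac1{nT}\int_0^T\|\hat X(t)-X(t)Q\|^2\,dt.$$
This defines a pseudometric. For a law on $\mathcal E_k$, such as (2), and a compact forward-invariant set $\mathcal K\subset\mathcal B_k$, define
$$\mathfrak R=\inf_{\hat X}\sup_Y\mathbb E\,d_T(\hat X,ZY).$$
The supremum runs over solutions starting over $\mathcal K$. The estimator knows the law, $\mathcal K$, $Z$ and $\rho$. Only the initial state is unknown.

## 3 The Stability of the Gauge

### 3.1 What symmetry guarantees

Over one unit of time, the identifiability principle is stable.

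**Proposition 1 (Stability over Unit Time).** *Let $X,X'$ be horizontal paths of bounded speed over a compact set $\mathcal K\subset\mathcal B_n$, and let $S(t)\in O(d)$ be continuous. If $\|X'-XS\|\le\delta$ on $[t_0,t_0+1]$, then $\|S(t)-S(t_0)\|\le C\delta$ there. The constant depends only on $\mathcal K$ and the speed bound.*

*Proof.* Rotate $X'$ so that $S(t_0)=I$. By horizontality,
$$\frac d{dt}\operatorname{skew}(X^\top X')=\operatorname{skew}\bigl(\dot X^\top(X'-X)+(X-X')^\top\dot X'\bigr).$$
The right side is $O(\delta+\|S-I\|)$, and $\operatorname{skew}(X^\top X')=\operatorname{skew}(GS)+O(\delta)$. The derivative of $S\mapsto\operatorname{skew}(GS)$ at $I$ is the invertible map $\Omega\mapsto(G\Omega+\Omega G)/2$ on $\mathfrak{so}(d)$. Hence, while $S$ stays in a fixed neighbourhood of $I$,
$$\|S(t)-I\|\le C\delta+C\int_{t_0}^t\|S-I\|.$$
For small $\delta$, Gronwall's inequality gives the bound and prevents exit from that neighbourhood. For other $\delta$ the bound is trivial. ∎

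This permits a drift of order $T\delta$ over time $T$, but particular laws can do much better. Polynomial dynamics fix the eigenvectors of $P$, which provide a permanent reference frame. Laplacian dynamics do not accumulate error either, despite their curvature.

**Proposition 2 (No Accumulation for Laplacian Dynamics).** *Let $X,X'$ solve $\dot X=-LX/n$, with all entries of $P(0)$ and $P'(0)$ in $[p_0,1]$, where $p_0>0$. Then*
$$\sup_{t\ge0}\|X(t)-X'(t)\|\le\exp(4/p_0)\,\|X(0)-X'(0)\|.$$

*Proof.* See Appendix A. ∎

We seek laws at the opposite extreme.

**Definition 2 (Absorbing Dynamics).** A law is *absorbing* on a compact forward-invariant set $\mathcal K$ if there are $C,\epsilon_*>0$ with the following property. Let $0\le\alpha\le1$ and $0<\epsilon\le\epsilon_*$. For every Lipschitz path $S:[0,\infty)\to SO(d)$ with $\|\dot S(t)\|\le\epsilon(1+t)^{-\alpha}$ almost everywhere, there are solutions $X,X'$ over $\mathcal K$ such that
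$$\|X'(t)-X(t)S(t)\|\le C\epsilon(1+t)^{-\alpha}\qquad\text{for all }t\ge0.\tag{3}$$

Both solutions may depend on $S$. For horizontal laws, Proposition 1 applied to a uniform rotation shows that the order $\epsilon$ in (3) cannot be improved.

### 3.2 Steering a pair of solutions

Imagine two solutions circling a loop at distance $\epsilon$ from each other. On each turn their holonomies differ by order $\epsilon$. We want to choose the direction of this difference at every turn, while keeping the solutions equally far apart and synchronized. An autonomous law can make such choices by reading successive digits of an expanding coordinate.

Let $\Sigma\subset\mathcal K$ be a hypersurface transverse to the induced flow, with coordinates $z=(u,y,w)$, where $u,y$ are scalars and $w$ is a vector. Let $s(z)$ be a smooth choice of latent configuration over $z$. The *return data* $(F,r,g)$ are defined by requiring that the solution from $s(z)R$, with $R\in O(d)$, next lies over $\Sigma$ after time $r(z)$, at
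$$s(F(z))\,g(z)R.$$

A *command* is a tuple $i=(a,b,\chi,\xi)$ with
$$a\in\{2/3,3/2\},\qquad b\in\{-1,0,1\},\qquad \chi\in\{-1,1\},$$
where $\xi$ or $-\xi$ belongs to a fixed orthonormal basis of $\mathfrak{so}(d)$. Assign distinct points $u_i\in[-1/2,1/2]$ to the finitely many commands. For large $\gamma\ge6$, the boxes
$$\mathcal D_i=\{|u-u_i|\le3/\gamma,\ |y|\le2,\ \|w\|\le2\}$$
are disjoint.

**Definition 3 (Steerable Return Data).** The return data are *$(\gamma,\eta)$-steerable* if they are defined on every $\mathcal D_i$ and there are $0<\mu<\eta$ and $g_0\in O(d)$ such that, for every command $i$, the maps
$$F(z)-\bigl(\gamma(u-u_i),\,ay+b,\,0\bigr),\qquad \frac{r(z)-1}{\mu}-\chi y,\qquad \frac{g_0^\top g(z)-I}{\mu}-y\xi\tag{4}$$
have $C^2(\mathcal D_i)$ norm less than $\eta$.

**Proposition 3 (Steering Criterion).** *There are $\gamma,\eta$, depending only on $d$, such that a law with $(\gamma,\eta)$-steerable return data in a compact forward-invariant set $\mathcal K$ is absorbing on $\mathcal K$. The constants in Definition 2 depend only on $d,\mu,s,\mathcal K$ and a $C^1$ bound for the law over a neighbourhood of $\mathcal K$.*

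*Proof.* Constants $C_d,c_d$ depend only on $d$. We will take $\gamma$ large and $\eta$ small in terms of them.

*Step 1: coordinates for a pair.* Fix an integer $j_0\ge\gamma/\eta$ and put
$$\epsilon_*=\frac{\eta\mu}{4j_0},\qquad \epsilon_j=\frac{j_0\epsilon}{\eta\mu}(j_0+j)^{-\alpha},\qquad \varrho_j=\frac{\epsilon_j}{\epsilon_{j+1}}.$$
Then $\epsilon_j\le1/4$ and $1\le\varrho_j\le1+\eta/\gamma$. For $t\ge j/2$ we have $j_0+j\le j_0(1+t)$. Therefore
$$S/(\mu\epsilon_j)\ \text{ is $\eta$-Lipschitz on }[j/2,\infty).\tag{5}$$

Describe two solutions at their $j$th returns by
$$X(t)=s(z)R,\qquad X'(t+\mu\epsilon_j\sigma)=s(z+\epsilon_jv)RQ,\qquad Q=S(t)+\mu\epsilon_j\zeta.$$
Here $v=(v_u,v_y,v_w)$, $\sigma$ and $\zeta$ are the rescaled separation, time lag and gauge error. Split the variables into
$$\mathbf u=(u,v_u),\qquad \mathbf y=(y,w,v_y,v_w,t,\sigma,R,\zeta).$$
Call $\mathbf y$ *admissible at stage $j$* if $R,Q\in O(d)$, $j/2\le t\le2j$, and
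$$|y|,\|w\|,\|v_w\|\le1,\qquad 1\le v_y\le4,\qquad |\sigma|\le5,\qquad \|\zeta\|\le9d.\tag{6}$$

Put $\mathbf u_i=(u_i,0)$. If $\mathbf y$ is admissible and $\|\mathbf u-\mathbf u_i\|\le2/\gamma$, then both $z$ and $z+\epsilon_jv$ lie in $\mathcal D_i$. For a function $h$ on $\mathcal D_i$, write
$$\delta h=\frac{h(z+\epsilon_jv)-h(z)}{\epsilon_j}=\int_0^1 Dh(z+\tau\epsilon_jv)v\,d\tau.\tag{7}$$
The relative gauge at the next return is $Q^+=R^\top g(z)^\top g(z+\epsilon_jv)RQ$. The exact updates are thus
$$z^+=F(z),\quad v^+=\varrho_j\,\delta F,\quad t^+=t+r(z),\quad \sigma^+=\varrho_j\Bigl(\sigma+\frac{\delta r}\mu\Bigr),\quad R^+=g(z)R,$$
$$\zeta^+=\varrho_j\Bigl(\zeta+R^\top\frac{g(z)^\top\delta g}{\mu}RQ-\frac{S(t^+)-S(t)}{\mu\epsilon_j}\Bigr).$$

Write $\simeq$ for equality up to a function whose supremum and Lipschitz constant on this domain are both at most $C_d\eta$. By (7), $\|h\|_{C^2}\le\eta$ implies $\delta h\simeq0$. Combining this with (4), (5), $\mu<\eta$ and $(\varrho_j-1)\gamma\le\eta$ gives
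$$\mathbf u^+\simeq\gamma(\mathbf u-\mathbf u_i)\tag{8}$$
and
$$\begin{gathered}y^+\simeq ay+b,\qquad v_y^+\simeq av_y,\qquad w^+\simeq0,\qquad v_w^+\simeq0,\qquad t^+\simeq t+1,\\ \sigma^+\simeq\sigma+\chi v_y,\qquad R^+\simeq g_0R,\qquad \zeta^+\simeq\zeta+v_yR^\top\xi RQ.\end{gathered}\tag{9}$$
The right sides of (9) depend only on $\mathbf y$ and are $C_d$-Lipschitz.

*Step 2: choosing a command.* We claim that for every admissible $\mathbf y$, some command makes the right sides of (9) satisfy (6) with margin $c_d$.

Take $a=3/2$ if $v_y\le2$ and $a=2/3$ otherwise, so that $av_y\in[4/3,3]$. Choose $b$ with $|ay+b|\le1/2$. Choose $\chi$ with $\chi\sigma\le0$, so that $|\sigma+\chi v_y|\le4$.

For the gauge error, put $\Theta=R\zeta Q^\top R^\top$. Then $\|\Theta\|=\|\zeta\|$ and
$$\|\zeta+v_yR^\top\xi RQ\|=\|\Theta+v_y\xi\|.$$
Orthogonality of $Q$ and $S(t)$ gives $\zeta Q^\top+Q\zeta^\top=\mu\epsilon_j\zeta\zeta^\top$. Hence $\Theta$ is within $C_d\eta$ of $\Theta_0=\operatorname{skew}\Theta$. Since $\dim\mathfrak{so}(d)\le d^2$, we can choose $\xi$ with $\langle\Theta_0,\xi\rangle\le-\|\Theta_0\|/d$. Then
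$$\|\Theta_0+v_y\xi\|^2\le\|\Theta_0\|^2-\frac2d\|\Theta_0\|+16\le(9d)^2-2,$$
where the last inequality follows from convexity on $[0,9d]$. This proves the claim for small $\eta$.

*Step 3: an invariant family of discs.* A *stage-$j$ disc* is the graph $\mathbf y=\mathcal G(\mathbf u)$, $\|\mathbf u\|\le1$, of an $\eta$-Lipschitz map with values admissible at stage $j$. We show that part of any such disc is mapped onto a stage-$(j+1)$ disc.

Choose the command $i$ that Step 2 assigns to $\mathcal G(0)$, and restrict to $\|\mathbf u-\mathbf u_i\|\le2/\gamma$. By (8), along the graph
$$\mathbf u^+=\gamma(\mathbf u-\mathbf u_i)+h(\mathbf u),$$
where $h$ has supremum and Lipschitz constant at most $1$ for small $\eta$. For each $\|\mathbf u^+\|\le1$, the map $\mathbf u\mapsto\mathbf u_i+(\mathbf u^+-h(\mathbf u))/\gamma$ is a contraction of this smaller disc into itself. Its fixed point is a $1/(\gamma-1)$-Lipschitz function of $\mathbf u^+$.

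By (9), $\mathbf y^+$ is a $C_d\eta$-Lipschitz function of $\mathbf u$ along the graph. It is therefore an $\eta$-Lipschitz function of $\mathbf u^+$ once $\gamma\ge C_d+1$. Its values lie within $C_d\eta$ of the right sides of (9) evaluated at $\mathcal G(0)$. For small $\eta$ they satisfy (6) by Step 2. Also $R^+,Q^+$ are orthogonal and $1/2\le r\le2$, so they are admissible at stage $j+1$.

*Step 4: the two solutions.* Start from the constant stage-$0$ disc with $v_y=2$, $R=I$ and all other components of $\mathbf y$ zero. Iterate Step 3. The preimages of the successive discs under the chosen branches are nested nonempty compact sets. A point of their intersection gives two solutions, both starting at time $0$, that are admissible at every stage.

Let $t_j$ be the return times of $X$. Admissibility and bounded speed give
$$\|X'(t_j)-X(t_j)S(t_j)\|\le C\epsilon_j.$$
By equivariance, $X(\cdot)S(t_j)$ is itself a solution. Gronwall's inequality and (5) now give $\|X'(t)-X(t)S(t)\|\le C\epsilon_j$ on $[t_j,t_{j+1}]$. On that interval $1+t\le2j+3$, so $\epsilon_j\le C\epsilon(1+t)^{-\alpha}$. This is (3). ∎

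The criterion uses only strict inequalities. It requires no conserved quantity or tuned parameter, and so it survives perturbation.

## 4 Absorbing Dynamics on RDPGs

### 4.1 What word polynomials can express

When the degrees are distinct, words in $P$ and $L$ can address individual nodes. The following proof is the familiar matrix-unit argument behind noncommutative Stone–Weierstrass theorems.

**Proposition 4 (Density of Word Polynomials).** *Let $\mathcal M$ be a compact box of symmetric $k\times k$ matrices with positive entries, on which the $k$ row sums range over disjoint intervals. Let $\mathcal K\subset\mathcal B_k\cap\operatorname{int}\mathcal M$ be compact. Every horizontal law defined over a neighbourhood of $\mathcal K$ is a $C^2$ limit, over a smaller neighbourhood, of laws of the form (1) with $n=k$.*

*Proof.* Let $\mathcal A$ be the closure in $C^2(\mathcal M,\mathbb R^{k\times k})$ of the unital algebra generated by $P$ and $L$. It contains $D$. By polynomial approximation in $C^2$, if $H\in\mathcal A$ is diagonal and $\psi$ is smooth, then $\psi(H)\in\mathcal A$.

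Applying bump functions to $D$ gives the matrix units $E_{ii}$. Next, $E_{ii}PE_{jj}PE_{ii}=P_{ij}^2E_{ii}$. Apply a function that vanishes at zero and equals $x^{-1/2}$ on the range of $P_{ij}^2$. This gives $P_{ij}^{-1}E_{ii}$, and multiplying by $PE_{jj}$ gives $E_{ij}$. Finally, $E_{ai}PE_{jb}=P_{ij}E_{ab}$. Thus $\mathcal A$ contains every matrix of polynomials in the entries of $P$, and hence every smooth matrix function.

For a horizontal law $f$, put $X^\dagger=G^{-1}X^\top$ and
$$N=fX^\dagger+(fX^\dagger)^\top-(X^\dagger)^\top(X^\top f)X^\dagger.$$
This matrix is symmetric and gauge-invariant, and $NX=f$. It is therefore a smooth function of $P$ near $\mathcal K$. Extend it smoothly to $\mathcal M$, approximate it by a word polynomial, and average that polynomial with its reversal. ∎

### 4.2 Absorption next to polynomial dynamics

Say that a polynomial $p$ has a *stable spectrum* at $P_*\in\mathcal B_k$ if the $d$ nonzero eigenvalues $\lambda_\iota$ of $P_*/k$ are distinct and satisfy
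$$p(\lambda_\iota)=0,\qquad \frac{dp}{d\lambda}(\lambda_\iota)<0.$$
Hermite interpolation supplies such a $p$ for every $P_*$ with distinct nonzero eigenvalues. We regard $p$ as a word polynomial in the first variable.

**Theorem 1 (Robust Absorption).** *Let $d\ge2$ and $k\ge2d$, and let $p$ have a stable spectrum at some $P_*\in\mathcal B_k$. There are a symmetric word polynomial $q$, a compact set $\mathcal K\subset\mathcal B_k$ with nonempty interior, and $\theta_0>0$ such that the following holds for each $0<\theta<\theta_0$. The law*
$$\dot X=\bigl[p(P/k)+\theta\,q(P/k,L/k)\bigr]X,\tag{10}$$
*and every law sufficiently $C^2$-close to it over a neighbourhood of $\mathcal K$, are absorbing on $\mathcal K$ with common constants. The required closeness and the constants may depend on $\theta$.*

*Proof.* Fix $\gamma,\eta$ from Proposition 3. We first build a steerable flow on the matrices having the spectrum of $P_*$. The polynomial $p$ will supply contraction in the remaining directions.

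*Step 1: coordinates.* We may assume that $P_*$ has distinct row sums. Indeed, for $i\ne j$ the function
$$O\longmapsto(\mathbf e_i-\mathbf e_j)^\top OP_*O^\top\mathbf 1$$
is analytic on $SO(k)$. It is not identically zero, because $P_*$ is not scalar and $SO(k)$ acts transitively on orthonormal pairs. A generic conjugation near the identity therefore separates the row sums. Fix a box $\mathcal M$ around $P_*$ as in Proposition 4. All constructions take place over its interior.

Near the fibre over $P_*$, use coordinates
$$X=\sqrt k\,U\Lambda^{1/2}R,\qquad \Lambda=\Lambda_*+\delta_0\operatorname{diag}(e).$$
Here $U$ lies in a small chart of the Stiefel manifold $\{U\in\mathbb R^{k\times d}:U^\top U=I\}$, $R\in O(d)$, $e\in\mathbb R^d$, and $\Lambda_*=\operatorname{diag}(\lambda_\iota)$. Take $s=\sqrt k\,U\Lambda^{1/2}$.

The law of $p$ fixes $U$ and $R$ and moves each eigenvalue by $\dot\lambda=2\lambda p(\lambda)$. For small $\delta_0$ it has the form
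$$\dot e=h(e),\qquad h(0)=0,\qquad Dh\preceq-cI\quad\text{on }\|e\|\le3.\tag{11}$$

*Step 2: a loop with adjustable holonomy.* Set $e=0$. Write the dimension $kd-d(d+1)/2$ of the Stiefel manifold as $l+3$. Since $k\ge2d$, we have $l\ge\dim\mathfrak{so}(d)$. We can also choose a round circle in the chart, parametrized by $\phi\in\mathbb R/\mathbb Z$, whose tangent at $\phi=1/6$ has rank $d$ and satisfies $U^\top\partial_\phi U=0$. Take tubular coordinates $(\phi,x)$ around it, with $x\in\mathbb R^{l+2}$ small.

For a smooth path $x(\phi)$, $0\le\phi\le1$, let $X_\kappa$ be the horizontal lift of $(\phi,\kappa x(\phi))$ starting at $R=I$. Its final value of $R$ is
$$g_0\bigl(I+\kappa\,\ell(x)+O(\kappa^2)\bigr),\tag{12}$$
where $g_0$ is the holonomy of the circle and $\ell$ is linear with values in $\mathfrak{so}(d)$.

We claim that there is a bump function $\beta$ supported in $(0,1/3)$ for which $x_0\mapsto\ell(\beta x_0)$ maps $\mathbb R^{l+2}$ onto $\mathfrak{so}(d)$. For the path $\beta x_0$, write
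$$\partial_\kappa X_\kappa\big|_{\kappa=0}=\beta H+X\Omega.$$
Here $X$ is the lift of the circle, $H$ is the horizontal lift of the direction $x_0$, and $\Omega$ is skew. Then $\Omega(0)=0$ and $\Omega(1)=\ell(\beta x_0)$. With dots denoting $\phi$-derivatives, differentiate $\operatorname{skew}(X_\kappa^\top\dot X_\kappa)=0$ in $\kappa$ and $\operatorname{skew}(X^\top\beta H)=0$ in $\phi$. Subtracting, and using that the commutator of $X^\top\dot X$ and $\Omega$ is symmetric, gives
$$G\dot\Omega+\dot\Omega G=4\beta\operatorname{skew}(\dot X^\top H).\tag{13}$$

At $\phi=1/6$, the matrix $\dot X$ has rank $d$ and $X^\top\dot X=0$. Every $H=\dot XB$, with $B\in\mathbb R^{d\times d}$, is then horizontal and tangent to $\{e=0\}$. The matrices $\operatorname{skew}(\dot X^\top\dot XB)$ fill $\mathfrak{so}(d)$. Adding a multiple of $\dot X$ to $H$ changes nothing in (13), so the directions $x_0$ suffice. The claim follows by taking $\beta\ge0$ of integral one, concentrated sufficiently near $1/6$.

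Choose linear coordinates $(u,y,w)$ on $\mathbb R^{l+2}$ so that the $w$-subspace alone maps onto $\mathfrak{so}(d)$. For each command $i=(a,b,\chi,\xi)$, pick $w_i$ with $\ell\bigl(\beta\cdot(0,0,w_i)\bigr)=\xi$.

*Step 3: a steerable flow.* Choose smooth functions $\bar u,\bar a,\bar b,\bar w$ of $u$, with $\bar a>0$, that equal $\gamma(u-u_i),a,b,w_i$ respectively on $|u-u_i|\le3/\gamma$. Split $w=(w^{(1)},w^{(2)})$ with $w^{(1)}$ scalar. For $\nu>0$, define the Hénon-type map
$$F_\nu(u,y,w)=\bigl(\bar u(u)-\nu w^{(1)},\ \bar a(u)y+\bar b(u),\ \nu u,\ \nu w^{(2)}\bigr).$$
It is a diffeomorphism of $\mathbb R^{l+2}$ with Jacobian determinant $\bar a(u)\nu^{l+1}>0$. Fix $\nu$ small enough that the first condition in (4) holds.

Every orientation-preserving diffeomorphism of Euclidean space is smoothly isotopic to the identity (Milnor, 1965, §6). Choose an isotopy $\Phi^0_\phi$ equal to the identity for $\phi\le2/3$ and to $F_\nu$ near $\phi=1$. For $\omega>0$, set
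$$\Phi_\phi(z)=\Phi^0_\phi(z)+\omega\beta(\phi)\bigl(0,0,y\,\bar w(u)\bigr).$$
On the support of $\beta$ this is a shear, so every $\Phi_\phi$ is a diffeomorphism.

The curves $(\phi,\Phi_\phi(z))$ are orbits of a smooth vector field on $(\mathbb R/\mathbb Z)\times\mathbb R^{l+2}$, with $\dot\phi=1$ and return map $F_\nu$. Take an open ball containing the first turn of every orbit starting in $\bigcup_i\mathcal D_i$. Modify the field outside it so that $\dot z=-z$ near the boundary of a larger closed ball $\mathbb B$.

Place this flow in the tube by $x=\kappa z$, lift it horizontally, and put $\mu=\kappa\omega$. By (12) and smooth dependence on $(\kappa,z)$, for fixed $\omega$ we have
$$\frac{g_0^\top g(z)-I}{\mu}=y\xi+\frac{\ell(\Phi^0_\cdot(z))}{\omega}+O(\kappa)\qquad\text{in }C^2(\mathcal D_i).$$
Take $\omega$ large and then $\kappa$ small. The third condition in (4) holds, $\mu<\eta$, and $\kappa\mathbb B$ fits inside the tube.

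For the return time, take a bump $\tilde\beta$ of integral one supported in $(1/3,2/3)$, and a bounded smooth function $\bar r(z)$ equal to $\chi y$ on each $\mathcal D_i$. Divide the field by $1+\mu\tilde\beta(\phi)\bar r(z)$, which is positive for small $\kappa$. This leaves $F$ and $g$ unchanged. Since $\Phi_\phi(z)=z$ on the support of $\tilde\beta$, it gives $r=1+\mu\chi y$ on $\mathcal D_i$. All conditions in (4) now hold.

*Step 4: replacing the flow by a polynomial.* Let
$$\mathcal K=\{(\phi,z,e):z\in\mathbb B,\ \|e\|\le3\}.$$
Extend the base field independently of $e$, with $\dot e=0$, and lift it horizontally. The resulting law has three properties:

- $\dot\phi>0$ on $\mathcal K$;
- the $z$-component points strictly inward along $\partial\mathbb B$;
- the *reduced system*, meaning the equations for $(\phi,z,R)$ with $e$ frozen at zero, satisfies (4).

These properties are $C^2$-open. By Proposition 4, the law of some symmetric word polynomial $q$ has all three.

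Now consider the law of $\theta^{-1}p+q$. The added term changes only the equation for $e$. By (11), for small $\theta$ the field points strictly inward along $\|e\|=3$, so $\mathcal K$ is forward invariant. Let $(F,r,g)$ be the reduced return data of $q$. The full return data on $\{\phi=0\}$ satisfy
$$\bigl(F_\theta,r_\theta,g_\theta\bigr)(z,e)\longrightarrow\bigl((F(z),0),\,r(z),\,g(z)\bigr)\quad\text{in }C^2\text{ as }\theta\to0.\tag{14}$$
This is a fast-relaxation limit of the kind treated by Fenichel (1979), and Appendix A proves it directly. Thus, for small $\theta$, the full data are steerable with $(w,e)$ in place of $w$.

For fixed $\theta$, steerability and the strict inward conditions persist under $C^2$-small perturbations. Proposition 3 therefore applies throughout a neighbourhood, with common constants. Finally, multiplying a law by $\theta$ rescales time, which changes only the constants in Definition 2. This gives (10). ∎

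The good behaviour of polynomial dynamics thus does not extend to any neighbourhood of $p$ among symmetric word polynomials of sufficiently high degree.

## 5 Information-theoretic limits over long horizons

Fix $p,q,\mathcal K,\theta$ from Theorem 1. By (2), there are an integer $n_0$ and a bounded open neighbourhood $\mathcal U$ of $p+\theta q$, among symmetric word polynomials of at most that degree, with the following property. For every polynomial in $\mathcal U$, and every $n$ that is a multiple of $k$ or at least $n_0$, the law (2) is absorbing on $\mathcal K$, with common constants.

**Theorem 2 (Unavoidable Error Accumulation).** *There are $c,T_0>0$ such that, for every polynomial in $\mathcal U$, every such $n$, and all $m\ge1$, $0<\rho\le1$ and $T\ge T_0$,*
$$\mathfrak R\ge c\min\Bigl\{1,\sqrt{\frac{T}{\rho mn^2}}\Bigr\}.$$

*Proof.* Fix $J\in\mathfrak{so}(d)$ with $\|J\|=1$, and put
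$$S(t)=\exp(\epsilon tJ),\qquad \epsilon=\min\{T^{-1},c_1(MT)^{-1/2}\}.$$
For $T\ge1/\epsilon_*$, absorption with $\alpha=0$ gives solutions $Y,Y'$ of (2) with $\|Y'-YS\|\le C\epsilon$. Put $X=ZY$ and $X'=ZY'$.

The entries of $P(t)$ and $P'(t)$ differ by at most $C\epsilon$ and lie in a fixed compact subinterval of $(0,1)$. For $a,b$ in that interval,
$$\mathrm{KL}\bigl(\operatorname{Bernoulli}(\rho a),\operatorname{Bernoulli}(\rho b)\bigr)\le\frac{\rho(a-b)^2}{b(1-\rho b)}\le C\rho(a-b)^2.\tag{15}$$
The divergence between the two records is thus at most $CMT\epsilon^2\le Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$.

The smallest singular value of $X(t)/\sqrt n$ is bounded below. Since $\epsilon T\le1$,
$$d_T(XS,X)^2\ge c\min_Q\frac1T\int_0^T\|S(t)-Q\|^2dt\ge\frac c{T^2}\int_0^T\!\!\int_0^T\|S(t)-S(\tau)\|^2\,dt\,d\tau\ge c\epsilon^2T^2.$$
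Hence $d_T(X',X)\ge c\epsilon T-C\epsilon\ge c\epsilon T/2$ for large $T_0$. By Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), every estimator has risk at least $d_T(X',X)(1-\mathrm{TV})/4$ at one of the two solutions. Finally, $\epsilon T=\min\{1,c_1\sqrt{T/M}\}$. ∎

The bound also holds over every larger class of initial states, including classes without block structure. Letting the contamination slow down gives a statement about unlimited data.

**Corollary 1 (An Infinite Record Does Not Fix the Gauge).** *Fix a polynomial and $n,m,\rho$ as in Theorem 2. For every $Q\in SO(d)$ and $\delta>0$, equation (1) has solutions $X,X'$ with*
$$\|X'(0)-X(0)\|\le\delta,\qquad \lim_{t\to\infty}\|X'(t)-X(t)Q\|=0,$$
*whose infinite graph sequences $(A(j/m))_{j\ge0}$ have distributions within total variation distance $\delta$.*

*Proof.* Let $S$ move from $I$ to $Q$ along a geodesic at speed $\epsilon/(1+t)$, and then stop. It arrives in finite time because $\int_0^\infty(1+t)^{-1}dt=\infty$. Apply (3) with $\alpha=1$. By (15), the total divergence is at most
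$$C\rho n^2\epsilon^2\sum_{j\ge0}(1+j/m)^{-2}\le CM\epsilon^2.$$
Take $\epsilon$ small. ∎

Both results have the same cause. The hidden rotation is the time integral of a small separation, whereas the statistical evidence is the integral of its square.

## 6 The Constructive Problem: Attaining the Rate

### 6.1 Recovery with a known law

**Theorem 3 (Matching Upper Bound).** *For every known law on $\mathcal E_k$ with a compact forward-invariant set $\mathcal K\subset\mathcal B_k$, and all $n\ge k$, $m,T\ge1$ and $0<\rho\le1$,*
$$\mathfrak R\le C\min\{1,\sqrt{T/M}\}.$$
*The constant depends only on $\mathcal K$ and a $C^2$ bound for the law over a fixed neighbourhood of $\mathcal K$.*

*Proof.* In this proof $P=YY^\top$ is the $k\times k$ block matrix.

*Transport.* Put $V=Y(Y^\top Y)^{-1/2}$, so that $V^\top V=I$ and $Y=P^{1/2}V$. Then $\dot V=\Gamma V$, where
$$\Gamma=\dot VV^\top-V\dot V^\top-V(V^\top\dot V)V^\top\tag{16}$$
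is skew and gauge-invariant. Thus $\Gamma$ is a smooth function of $P$.

Extend the vector field for $P$, the skew matrix $\Gamma$, and the map $P\mapsto P^{1/2}$ from a neighbourhood of $\mathcal K$ in $\mathcal B_k$ to smooth, compactly supported functions on all symmetric matrices. Let $\varphi_\tau$ be the extended flow. Define $W_\tau(P)\in SO(k)$ by $\partial_\tau W_\tau=\Gamma(\varphi_\tau P)W_\tau$ and $W_0=I$. Along a true solution,
$$V(j+\tau)=W_\tau(P(j))V(j).$$

*Independent local estimates.* Fix $\tau_0\in(0,1]$ such that $D\varphi_\tau$ is everywhere within $1/2$ of the identity in operator norm for $\tau\le\tau_0$. Let $\Psi$ be the average of $\varphi_{a/m}$ over integers $0\le a<\tau_0m$. Then $\Psi$ is a global diffeomorphism, and the first two derivatives of $\Psi^{-1}$ are bounded uniformly in $m$.

Form $B_j$ by averaging $A/\rho$ within each pair of blocks and over the times $j+a/m$. The $B_j$ are independent, with
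$$\mathbb EB_j=\Psi(P(j)),\qquad \mathbb E\|B_j-\mathbb EB_j\|^2\le C/M.$$
Set $\hat P_j=\Psi^{-1}(B_j)$, $\hat O_j=W_1(\hat P_j)$ and $O_j=W_1(P(j))$. Taylor's theorem gives
$$\mathbb E\|\hat P_j-P(j)\|^2\le C/M,\qquad \|\mathbb E\hat O_j-O_j\|\le C/M,$$
the second because the linear term has mean zero.

*Chaining.* Let $\hat H_j=\hat O_{j-1}\cdots\hat O_0$ and $H_j=O_{j-1}\cdots O_0$. By independence, $\mathbb E\hat H_j$ is the product of the matrices $\mathbb E\hat O_a$, each of operator norm at most one. Orthogonality and telescoping give
$$\mathbb E\|\hat H_j-H_j\|^2=2\langle H_j,H_j-\mathbb E\hat H_j\rangle\le2\sqrt k\sum_{a<j}\|\mathbb E\hat O_a-O_a\|.\tag{17}$$
This is at most $Cj/M$.

Let $\hat V_0$ be an orthonormal basis for the range of a point of $\mathcal K$ nearest to $\hat P_0$. The spectral gap on $\mathcal K$ gives $\|\hat V_0-V(0)Q\|\le C\|\hat P_0-P(0)\|$ for some $Q\in O(d)$. For $0\le\tau<1$, define
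$$\hat Y(j+\tau)=(\varphi_\tau\hat P_j)^{1/2}\,W_\tau(\hat P_j)\,\hat H_j\hat V_0.$$
All factors are bounded, and the first two are Lipschitz in $\hat P_j$. Hence
$$\mathbb E\|\hat Y(j+\tau)-Y(j+\tau)Q\|^2\le C\min\{1,(j+1)/M\}.$$
Take $\hat X=Z\hat Y$ and integrate over time. ∎

For the laws in $\mathcal U$, Theorems 2 and 3 give
$$\mathfrak R\asymp\min\Bigl\{1,\sqrt{\frac{T}{\rho mn^2}}\Bigr\}\qquad(T\ge T_0).$$
Uniformly consistent recovery is therefore possible exactly when $T=o(\rho mn^2)$. The same proof estimates the edge probabilities at each time with error $O(M^{-1/2})$, independently of $T$. All of the growth comes from the gauge.

### 6.2 Recovery from smoothness alone

Nearly the same rate is available without knowing any equation.

**Proposition 5 (Recovery Without the Law).** *Fix $n$, $\rho=1$, a compact set $\mathcal K\subset\mathcal B_n$ and an integer $b\ge2$. Consider all horizontal paths over $\mathcal K$ for which the first $b$ derivatives of $P(t)$ obey a fixed bound. There is an estimator satisfying, uniformly over these paths,*
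$$\mathbb E\,d_T(\hat X,X)\le C\,m^{1/(b+1)}\sqrt{T/m}.$$

*Proof.* We may assume that $m$ is large. Along horizontal paths, (16) is a known smooth function of $P$ that is linear in $\dot P$. Extend it to a compactly supported skew-valued one-form on all symmetric matrices.

Divide time into windows of length $\Delta=1/\lceil m^{1/(b+1)}\rceil$. Rescale each window to $[0,1]$ and fit its snapshots by least squares with a matrix polynomial of degree less than $b$. The normalized design Gram matrices converge to a fixed invertible matrix. The fitted coefficients are therefore bounded and have variance $O(1/(m\Delta))$. Since the fit reproduces polynomials, its mean is within $O(\Delta^b)$ of the rescaled true path in $C^1$.

Let $\hat O_j$ be the transport along the $j$th fitted polynomial, and $O_j$ the true transport. Transport is smooth in the coefficients and Lipschitz on $C^1$-bounded sets of paths. Thus the $\hat O_j$ are independent and
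$$\|\mathbb E\hat O_j-O_j\|\le C\bigl(\Delta^b+(m\Delta)^{-1}\bigr)\le C/(m\Delta).$$
There are $T/\Delta$ windows, so (17) is at most $CT/(m\Delta^2)$. Reconstruct $X$ as in Theorem 3, using the fitted polynomial within each window. The local fits add mean squared error $O(1/(m\Delta))$, which proves the bound. ∎

Solutions of (10) over $\mathcal K$ meet these assumptions for every $b$. For $n=k$, $\rho=1$ and $T\ge T_0$, complete knowledge of our laws therefore improves the minimax error by at most a factor $m^{o(1)}$ over smoothness and horizontality alone.

## 7 Discussion and conclusion

A symmetric generator determines the gauge exactly, and Proposition 1 shows that it does so stably over bounded times. Theorem 1 shows that the drift allowed by this estimate can occur indefinitely, along any prescribed slow path of rotations. Theorems 2 and 3 then identify $\sqrt T$ accumulation as the worst-case rate for known laws. A general guarantee that is uniform in the horizon needs more than symmetry, a spectral gap and knowledge of the equation. Stationary anchors are one possible addition, and stability of the kind in Proposition 2 is another.

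Three questions remain.

1. *Typical initial states.* Our lower bound uses specially chosen solutions in a trapping region. We make no claim about an initial state drawn from a smooth density.
2. *Explicit laws.* Proposition 4 gives no useful bound on the degree of $q$. The least degree of a robustly absorbing law is unknown.
3. *Growing numbers of types.* The lower bound holds for all large $n$ and extends to larger classes. The constant in the matching upper bound depends on the number of blocks.

## Appendix A: Deferred Proofs

**Proof of Proposition 2.** The rows satisfy $\dot x_i=n^{-1}\sum_jP_{ij}(x_j-x_i)$. While the weights are nonnegative, the convex hull of the rows can only shrink. Hence $\|x_i\|\le1$ and $P_{ij}\ge p_0$ for all time.

The mean $\bar x$ is constant. The vectors $\exp(p_0t)(x_i-\bar x)$ obey the same averaging equation with the nonnegative weights $P_{ij}-p_0$. Therefore $\|x_i-x_j\|\le2\exp(-p_0t)$, and likewise for $X'$.

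The difference $\Delta=X-X'$ satisfies
$$\dot\Delta=-\frac Ln\Delta-\frac{L-L'}nX'.$$
Row $i$ of $(L-L')X'/n$ is $n^{-1}\sum_j(P_{ij}-P'_{ij})(x_i'-x_j')$, and $|P_{ij}-P'_{ij}|\le\|\Delta_i\|+\|\Delta_j\|$. This matrix thus has norm at most $4\exp(-p_0t)\|\Delta\|$. Since $L\succeq0$,
$$\frac d{dt}\|\Delta\|\le4\exp(-p_0t)\|\Delta\|.$$
Integrating proves the claim. ∎

**Proof of (14).** Use $\phi\in[0,1]$ as the independent variable and put $\mathbf x=(z,t,R)$. The law of $\theta^{-1}p+q$ becomes
$$\frac{de}{d\phi}=\frac{\varpi\,h(e)}\theta+J_1,\qquad \frac{d\mathbf x}{d\phi}=J_2.$$
Here $\varpi\ge c$, $J_1$ and $J_2$ are smooth functions of $(\phi,z,e,R)$ that do not depend on $\theta$. Their derivatives are bounded over $\mathcal K$. The reduced system is the second equation at $e=0$, and the return data are the values at $\phi=1$.

Call a function *negligible* if its norm is at most $C(\theta+\exp(-c\phi/\theta))$, uniformly in $\theta$ and the initial point. A negligible function has integral $O(\theta)$ and is $O(\theta)$ at $\phi=1$. By variation of constants, a function $v$ with bounded initial value is negligible whenever
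$$\frac d{d\phi}\|v\|\le-\frac c\theta\|v\|+\frac{\text{negligible}}\theta.\tag{18}$$
By (11), this applies to $e$.

Let $\partial$ denote a derivative in the initial values of $(z,e)$. Then
$$\frac d{d\phi}\|\partial e\|\le-\frac c\theta\|\partial e\|+C\Bigl(1+\frac{\|e\|}\theta\Bigr)\bigl(\|\partial e\|+\|\partial\mathbf x\|\bigr),\qquad \frac d{d\phi}\|\partial\mathbf x\|\le C\bigl(\|\partial e\|+\|\partial\mathbf x\|\bigr).$$
The coefficient $1+\|e\|/\theta$ has bounded integral. Gronwall's inequality bounds both derivatives, and (18) then shows that $\partial e$ is negligible.

Second derivatives satisfy the same inequalities with additional terms built from first derivatives. In the equation for $\partial^2\mathbf x$ these terms are bounded. In the equation for $\partial^2e$, each additional term carrying $\theta^{-1}$ contains a factor $h(e)$ or $\partial e$, and so is a negligible function divided by $\theta$. The same argument bounds both second derivatives and shows that $\partial^2e$ is negligible.

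Finally, subtract the reduced equation for $\mathbf x$ from the full one, and do the same successively for the first and second variational equations. The forcing terms have integral $O(\theta)$, so Gronwall's inequality makes each difference $O(\theta)$. Together with the bounds on $e,\partial e,\partial^2e$ at $\phi=1$, this proves (14). ∎
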